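\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\Large\bf Limit interchange for multi-level queueing networks:\\ exponential recurrence and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma proved that the heavy traffic and steady-state limits of the multi-level single server queue can be interchanged. We study this question for generalized Jackson networks whose arrival and service speeds depend on the queue length vector and may jump across finitely many hyperplanes. We assume finite second moments, bounded speeds, and a nondegenerate limit diffusion which is unique in law, also after shifts to infinity.

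Suppose that the hitting time of a bounded set by the limit diffusion has an exponential moment. Under a uniform heavy traffic condition, we prove that the networks eventually have stationary distributions, and that these converge to the stationary distribution of the limit. No fluid model or Lyapunov function is assumed. Stationary distributions still converge if the heavy traffic condition holds only locally and in stationary mean. For exponential primitives and a positive recurrent limit, the exponential moment is also necessary for convergence throughout this wider class.

Positive recurrence alone is insufficient even when speeds are constant on levels. We give positive recurrent tandem queues, with two exponential stations and two levels per station, whose process limit is positive recurrent but whose scaled stationary distributions escape to infinity.
\end{abstract}

\noindent{\bf Keywords:} queueing network, level dependent speeds, stationary distribution, heavy traffic, limit interchange, Krylov--Safonov estimate.

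\section{Introduction}

In the multi-level queue of Atar and Miyazawa \cite{AM}, renewal clocks for arrivals and services run at speeds determined by the level of the queue length. Its process limit in heavy traffic is a reflected diffusion with discontinuous coefficients. Kobayashi, Miyazawa and Sakuma \cite{KMS} used the basic adjoint relationship (BAR) to show that its stationary distributions converge as well. They raised the question of networks, and left open how to prove tightness without the BAR. Their later paper \cite{KMS2} treats more general speeds at one station under third moments. Process limits of state-dependent networks with non-exponential primitives are obtained in \cite{LP,M}.

We ask which property of the limit diffusion makes the stationary distributions of such networks converge. For one multi-level station, the answer is negative drift on the top level, which is the same as positive recurrence. For state-independent generalized Jackson networks, it is again the condition for positive recurrence \cite{GZ,BL,BDM}. In a multi-level network, however, many levels are unbounded. The drift of a long queue is then an average over the fluctuations of the short ones, and stability can depend on the variances.

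Our answer is stated in terms of \emph{exponential recurrence}: the hitting time of a bounded set has an exponential moment. Under the moment, nondegeneracy and uniqueness assumptions of Section 2, we prove three results.
\begin{itemize}
\item Under the uniform heavy traffic condition, exponential recurrence of the limit gives existence and convergence of the stationary distributions. Convergence also holds when the error in the speeds vanishes only locally and in stationary mean (Theorem \ref{t1}).
\item For exponential primitives, every positive recurrent limit which is not exponentially recurrent arises from networks of this wider class for which the interchange fails (Theorem \ref{t2}).
\item The interchange can fail for two exponential stations in tandem whose speeds and levels have exactly the form used in \cite{KMS}, although the networks and their limit are all positive recurrent (Theorem \ref{t3}).
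\end{itemize}

Earlier work transfers stability from one process to another through a Lyapunov function of assumed regularity. Gurvich \cite{G} passes from diffusion models to Markovian queues under conditions on its derivatives. Roberts, Rosenthal and Schwartz \cite{RRS} show that geometric ergodicity survives small perturbations if the logarithm of the drift function is uniformly continuous, and that it need not survive in general. Our main step shows that, for the present diffusions, sufficient regularity is automatic. We take local medians of the logarithm of the exponential moment, and control them by the estimate of Krylov and Safonov \cite{KS}. This requires no regularity theory at the corners of the orthant or at the level boundaries.

For process limits we use the decomposition of \cite{DM} as in \cite{AM,M}, and treat discontinuities by occupation times as in \cite{KL,AM}. The example exploits the known fact that a random walk in a quadrant can be positive recurrent with zero interior drift \cite{FMM}.

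Section 2 gives the model and assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their scope, and the Appendix proves the lemmas on process limits.

\section{Preliminaries and assumptions}

Let $S=\R_+^d$ and $|x|=\sum_i|x_i|$, and let $e_i$ be the unit vectors. All statements on the $n$-th network concern sufficiently large $n$.

\subsection{Sequence of networks}

There are $d$ single server stations with unlimited buffers. The substochastic routing matrix $P=(p_{ik})$ has zero diagonal and spectral radius less than one. Put $G=I-P^{\top}$. Each station has a service clock, and each station in a nonempty set $\mathcal E$ has an arrival clock. A clock is \emph{active} unless it is the service clock of an empty station.

Let $L^{(n)}(t)\in\Z_+^d$ be the queue length vector of the $n$-th network. While clock $j$ is active, its residual $R_j^{(n)}(t)$ decreases at speed $r_j^{(n)}(L^{(n)}(t))$. At its $k$-th expiry, it is reset to $T_j(k)$ and $L^{(n)}$ jumps by $\xi_j(k)$. This jump is $e_i$ for the arrival clock of station $i$. For the service clock, it is $e_l-e_i$ with probability $p_{il}$, and $-e_i$ with the remaining probability. Write $v_j=\E\xi_j$.

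\begin{itemize}
\item[(2.a)] All $T_j(k)$ and $\xi_j(k)$ are independent of each other and of the initial state, with laws not depending on $k$ or $n$. Each $T_j$ is positive, with unit mean and finite variance. If $\Gamma_j$ is the covariance matrix of $\xi_j-v_jT_j$, then $\sum_j\Gamma_j$ is positive definite.
\item[(2.b)] $\sup_{n,j,q}r_j^{(n)}(q)<\infty$, and $\inf_{j,q}r_j^{(n)}(q)>0$ for each $n$.
\end{itemize}
Positive definiteness holds, for example, if no service time is deterministic. The process $X^{(n)}=(L^{(n)},(R_j^{(n)})_j)$ is Markov, with residuals in $(0,\infty)$. A hat on a process denotes diffusion scaling, as in $\wh L^{(n)}(t)=n^{-1/2}L^{(n)}(nt)$.

\subsection{Heavy traffic assumptions}

Fix finitely many nonconstant affine functions $f_k$ on $\R^d$, and let $\omega(x)=(1(f_k(x)>0))_k$. The sets on which $\omega$ is constant are the \emph{levels}. They can describe thresholds on single queues, on sums of queues, or on differences.

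\begin{itemize}
\item[(2.c)] Functions $r_j(x)=r_j^{\omega(x)}(x)$ and $\wh r_j(x)=\wh r_j^{\,\omega(x)}(x)$ are given. The pieces $r_j^\omega,\wh r_j^{\,\omega}$ are bounded and uniformly continuous on $\R^d$, with $\inf r_j^\omega>0$ and $\sum_jr_j^\omega v_j=0$.
\end{itemize}
The last identity is the critical load condition. It reads $\lambda=G\mu$ for the vectors $\lambda,\mu$ of arrival and service speeds. If all pieces are constant, we speak of a \emph{multi-level network}. The \emph{nominal speeds} are
\[
\bar r_j^{(n)}(q)=r_j(q/\sqrt n)+n^{-1/2}\wh r_j(q/\sqrt n).
\]
We measure the error of the actual speeds by
\begin{equation}\label{err}
\eps^{(n)}(q)=\inf_{y\in S}\Big\{|y-q/\sqrt n|+\sqrt n\sum_j\big|r_j^{(n)}(q)-r_j(y)-n^{-1/2}\wh r_j(y)\big|\Big\}.
\end{equation}
The infimum allows for small displacements of the thresholds.
\begin{itemize}
\item[(2.d)] $\sup_{|q|\le a\sqrt n}\eps^{(n)}(q)\to0$ for each $a>0$.
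\end{itemize}
This determines the process limit. It leaves the speeds at remote states arbitrary, so stationary results need one of the following additional conditions.
\begin{itemize}
\item[(U)] $\sup_q\eps^{(n)}(q)\to0$.
\item[(M)] $\E\,\eps^{(n)}(L^{(n)}(0))\to0$ under the stationary distributions considered.
\end{itemize}
Condition (U) is the network form of the heavy traffic conditions of \cite{KMS,KMS2}. It implies (2.d), and it implies (M) for every choice of stationary distributions.

\subsection{The limit diffusion}

Let $b=\sum_j\wh r_jv_j$ and $A=\sum_jr_j\Gamma_j$. Both are bounded, and $A$ is uniformly positive definite. Consider continuous weak solutions of
\begin{equation}\label{sde}
Z(t)=z+\int_0^tb(Z(s))ds+M(t)+GY(t)\in S,\qquad \langle M\rangle(t)=\int_0^tA(Z(s))ds.
\end{equation}
Here $M$ is a continuous martingale, $M(0)=Y(0)=0$, and $Y_i$ is nondecreasing and increases only when $Z_i=0$.

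Every sequence $z_n\in S$ has a subsequence along which its coordinates and the numbers $f_k(z_n)$ converge in $[-\infty,\infty]$, and all pieces $r_j^\omega(z_n+\cdot)$, $\wh r_j^{\,\omega}(z_n+\cdot)$ converge locally uniformly. These limits define a \emph{shifted equation} of the form \eqref{sde}. It starts at $0$, has state space $\{y:y_i\ge-\lim z_{n,i}\text{ for all }i\}$, and has levels given by $\lim f_k(z_n+y)$. There is no reflection in a coordinate which tends to infinity. A convergent sequence $z_n$ gives a translate of \eqref{sde} itself.
\begin{itemize}
\item[(2.e)] Every shifted equation has at most one solution in law.
\end{itemize}

\begin{lemma}\label{uniq}
Under {\rm(2.a)} and {\rm(2.c)}, condition {\rm(2.e)} holds in each of the following cases.

{\rm(i)} $r_j^\omega=c^\omega\rho_j$, where $c^\omega$ does not depend on $j$, and $\rho_j$ is Lipschitz, bounded, bounded away from zero, and does not depend on $\omega$.

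{\rm(ii)} The network is multi-level, and \eqref{sde} is unique in law for each $z$.
\end{lemma}
Case (i) covers the queue of \cite{KMS} and networks with Lipschitz leading speeds. It puts no further restriction on $\wh r_j$.

\begin{lemma}\label{proc}
Under {\rm(2.a)--(2.e)}, equation \eqref{sde} defines a Feller, strong Markov process $Z$. If $\wh L^{(n)}(0)\to z$ and all $\wh R_j^{(n)}(0)\to0$ in probability, then $\wh L^{(n)}\Rightarrow Z$.
\end{lemma}
Both lemmas are proved in the Appendix. Let $\tau_a=\inf\{t\ge0:|Z(t)|\le a\}$. We call $Z$ \emph{positive recurrent} if, for some $a$, $\E_z\tau_a<\infty$ for all $z$. We call it \emph{exponentially recurrent} if, for some $a$ and $\theta>0$,
\begin{equation}\label{exp}
\E_ze^{\theta\tau_a}<\infty,\qquad z\in S.
\end{equation}

\section{Main results}

Given a stationary distribution of $X^{(n)}$, let $\nu^{(n)}$ be the law of $n^{-1/2}L^{(n)}(0)$ under it. We do not assume that it is unique.

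\begin{theorem}\label{t1}
Assume {\rm(2.a)--(2.e)} and that $Z$ is exponentially recurrent. Then $Z$ has a unique stationary distribution $\nu$, and the following hold.

{\rm(i)} Under {\rm(U)}, $X^{(n)}$ has a stationary distribution for all large $n$.

{\rm(ii)} For all stationary distributions satisfying {\rm(M)}, and hence for all stationary distributions under {\rm(U)}, we have $\nu^{(n)}\Rightarrow\nu$.
\end{theorem}

\begin{theorem}\label{t2}
Assume {\rm(2.a)}, {\rm(2.c)}, {\rm(2.e)}, and that all $T_j$ are exponential. Suppose that $Z$ is positive recurrent but not exponentially recurrent. Then there are speeds satisfying {\rm(2.b)} and {\rm(2.d)} such that the chains $L^{(n)}$ are irreducible and positive recurrent, {\rm(M)} holds, and $\nu^{(n)}(K)\to0$ for every compact $K$.
\end{theorem}

Thus, for exponential primitives and a positive recurrent limit, the interchange holds for all sequences satisfying (2.b), (2.d) and (M) if and only if the limit is exponentially recurrent. The next theorem shows failure under (U), with speeds that are constant on levels.

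\begin{theorem}\label{t3}
Consider two exponential stations in tandem, with Poisson arrivals of rate $1$ and service rates
\begin{align*}
\mu_1^{(n)}(q)&=1+n^{-1/2}\big(4\cdot1(q_2\le\sqrt n)-\gamma_n\big),\\
\mu_2^{(n)}(q)&=\mu_1^{(n)}(q)+n^{-1/2}\big(4\cdot1(q_1\le\sqrt n)+\alpha_n\big).
\end{align*}
If $\alpha_n,\gamma_n\to0$, then {\rm(2.a)--(2.e)} and {\rm(U)} hold, and the limit $Z$ is positive recurrent with a unique stationary distribution. There are positive $\alpha_n,\gamma_n\to0$ for which $L^{(n)}$ is positive recurrent for all large $n$, but $\nu^{(n)}(K)\to0$ for every compact $K$.
\end{theorem}

We add two explicit conditions for \eqref{exp}. For the second, take a multi-level network with $d=2$ whose levels are products of intervals. Let $b^\infty$ be the drift when both queues are at their top levels. For $\{i,k\}=\{1,2\}$, keep $x_k$ at its top level, regard $b$ and $A$ as functions of $u=x_i$, and put
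\begin{equation}\label{h}
h_i(u)=\frac1{A_{ii}(u)}\exp\int_0^u\frac{2b_i(s)}{A_{ii}(s)}ds.
\end{equation}
When $b_i^\infty<0$, this is the single station density of \cite{KMS} up to a constant.

\begin{corollary}\label{cor}
Under {\rm(2.a)--(2.e)}, $Z$ is exponentially recurrent, and Theorem \ref{t1} applies, in each of the following cases.

{\rm(i)} There are $\ell,\delta>0$ such that, for each $i$, $(G^{-1}b(x))_i\le-\delta$ whenever $x_i>\ell$.

{\rm(ii)} In the two-station setting above, $\min(b_1^\infty,b_2^\infty)<0$, and
\[
\int_0^\infty\big(b_k(u)+p_{ik}b_i(u)\big)h_i(u)du<0\qquad\text{for each $i$ with }b_i^\infty<0.
\]
\end{corollary}

\begin{remark}
Condition (i) asks a station to be underloaded only when its own queue is long. The cone condition of \cite{ABD} asks this of all stations at once. Condition (ii) is the analogue of the induced drift criterion for random walks in a quadrant \cite{FMM}.
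\end{remark}

\begin{remark}
For the multi-level queue, negative top drift, positive recurrence and exponential recurrence of $Z$ are equivalent. Hence Theorem \ref{t1} gives the interchange in \cite{KMS} without the BAR, and two is the least number of stations possible in Theorem \ref{t3}.
\end{remark}

\section{Proofs of the main results}

We first show that the process approximation is uniform in the initial queue lengths. We then construct a Lyapunov function for $Z$ which this approximation carries over to the networks. Constants $C$ do not depend on $n$ or on the initial state. We often omit the index $n$.

\subsection{Basic facts}

The Skorokhod map on $S$ with reflection matrix $G$ sends a free path to its reflected path and regulator. It is Lipschitz for the supremum norm, with a constant independent of the time horizon \cite{HR}, \cite[Chapter 14]{W}. Hence their oscillations on any interval are at most $C$ times that of the free path. In particular,
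\begin{equation}\label{zb}
\sup_{s\le t}|Z(s)-z|\le C\Big(t+\sup_{s\le t}|M(s)|\Big).
\end{equation}
For fixed $t$, the right side has Gaussian tails uniformly in $z$.

Let $N_j(t)$ count the expiries of clock $j$. By (2.b), it is at most one plus a renewal count at time $Ct$, so $\E_xN_j(t)^2\le C(1+t)^2$. The dynamics give
\begin{equation}\label{clock}
\int_0^tr_j^{(n)}(L(s))1(j\text{ active})ds=R_j(0)-R_j(t)+\sum_{k\le N_j(t)}T_j(k).
\end{equation}
Define $M^{(n)}(t)=\sum_j\sum_{k\le N_j(t)}(\xi_j(k)-v_jT_j(k))$ and $b^{(n)}=\sqrt n\sum_jr_j^{(n)}v_j$. Let $Y_i^{(n)}(t)$ be the integral of the service speed of station $i$ over its idle time. Then \eqref{clock} yields
\begin{equation}\label{dec}
\wh L(t)=\wh L(0)+\wh M(t)+\int_0^tb^{(n)}(L(ns))ds+\sum_jv_j(\wh R_j(t)-\wh R_j(0))+G\wh Y(t).
\end{equation}
List the expiries in time order, breaking ties by a fixed rule. The time and the clock of each expiry are determined by the initial state and the variables drawn earlier. By optional stopping, $M^{(n)}$ and $M^{(n)}(M^{(n)})^\top-\sum_j\Gamma_jN_j$ are martingales.

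Put $M_T^*=\sup_{t\le T}|\wh M(t)|$ and
\[
B_T=\int_0^T\eps^{(n)}(L(ns))ds+\sum_j\sup_{t\le T}|\wh R_j(t)-\wh R_j(0)|.
\]
Since $|b^{(n)}|\le C(1+\eps^{(n)})$, we have
\begin{equation}\label{lb}
\sup_{t\le T}|\wh L(t)-\wh L(0)|\le C(T+M_T^*+B_T),\qquad \E_x(M_T^*)^2\le C(1+T).
\end{equation}
To control the residuals, fix $\delta>0$. Let $g_j=(\wh R_j-\delta)^+$, and let $I_j$ be the sum of its upward jumps on $(0,T]$. Its total variation is $2I_j+g_j(0)-g_j(T)$. Therefore
\begin{equation}\label{res}
\begin{split}
&\sup_{t\le T}|\wh R_j(t)-\wh R_j(0)|\le\delta+2I_j+g_j(0)-g_j(T),\\
&\sup_x\E_xI_j\le C(1+T)\sqrt n\,\E(T_j-\delta\sqrt n)^+\to0,
\end{split}
\end{equation}
where the convergence uses only $\E T_j^2<\infty$.

\begin{lemma}\label{unif}
Assume {\rm(2.a)--(2.e)}. For $T,\eta>0$, there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $x$ be a state with queue length vector $q$ and $\E_xB_T\le\delta$. Then $\wh L^{(n)}(T)$ started from $x$ and $Z(T)$ started from $q/\sqrt n$ can be coupled so that $\E|\wh L^{(n)}(T)-Z(T)|\le\eta$.
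\end{lemma}
This lemma is proved in the Appendix. We also use a standard fact on Feller kernels (see \cite[Chapter 12]{MT}).

\begin{lemma}\label{vague}
Let $\Pi$ be a Feller Markov kernel on a locally compact separable metric space. Let $\rho_k$ be probability measures with $\rho_k\Pi f-\rho_kf\to0$ for bounded continuous $f$. If $\limsup_k\rho_k(K)>0$ for some compact $K$, then $\Pi$ has an invariant probability measure.
\end{lemma}
\begin{proof}
Take a subsequence with a nonzero vague limit $\rho$. For continuous $f\ge0$ of compact support, $\rho\Pi f\le\liminf\rho_k\Pi f=\rho f$. The measures $\rho\Pi$ and $\rho$ have the same finite mass, so they are equal.
\end{proof}

\subsection{A Lyapunov function for the limit}

Write $Q_z=z+[2,3]^d$. This cube has unit volume and lies in the interior of $S$.

\begin{lemma}\label{supp}
Let $\ell,\delta>0$. There are $c,t_0>0$ such that the following hold for $y,z\in S$ with $|y-z|\le\ell$.

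{\rm(i)} $\Pb_y(\sup_{t\le1}|Z(t)-y-t(z-y)|<\delta)\ge c$.

{\rm(ii)} Let $F$ be closed, and let $F\cap Q_z$ have volume at least $1/4$. With $\Pb_y$-probability at least $c$, $Z$ hits $F$ by time $t_0$ and before $|Z|$ falls to $\min(|y|,|z|)-1$.
\end{lemma}
\begin{proof}
(i) The Skorokhod map fixes the segment from $y$ to $z$. So it suffices to keep $W(t)=\int_0^tb(Z)ds+M(t)-t(z-y)$ in a Euclidean ball of a small fixed radius $\eta$. Put $s=\eta^2-\|W\|_2^2$. Inside the ball, It\^o's formula bounds the drift of $s^2$ below by
\[
c_1\|W\|_2^2-C_1s=c_1\eta^2-(c_1+C_1)s\ge-C_2s^2.
\]
Hence $e^{C_2t}s^2$, stopped on exit, is a submartingale. The probability of no exit by time $1$ is thus at least $e^{-C_2}$.

(ii) By (i), $Z$ follows the segment from $y$ to the center of $Q_z$ within distance $1/2$, with probability bounded below. Now use the Krylov--Safonov estimate (\cite{KS}, \cite[Theorem V.7.4]{B}; a bounded drift is removed by Girsanov's theorem). It concerns a diffusion with bounded measurable coefficients and uniformly positive definite covariance, started in the middle half of a cube. The probability that it hits a closed subset of positive volume before leaving the cube has a positive lower bound, which depends only on that volume, the size of the cube, the dimension and the coefficient bounds. Apply this in $z+[1,4]^d$, where there is no reflection. The exit time has uniformly bounded mean, so Markov's inequality supplies $t_0$.
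\end{proof}

The next lemma is the key step. It assumes no bound on the growth of the moment in \eqref{exp}.

\begin{lemma}\label{key}
If \eqref{exp} holds, there are a Borel function $U:S\to[0,\infty)$ and constants $C_0,C_1>0$ such that $U(z)\to\infty$ as $|z|\to\infty$, and
\begin{gather}
|U(y)-U(z)|\le C_0(1+|y-z|),\qquad y,z\in S,\label{lip}\\
\limsup_{|z|\to\infty}\big(\E_zU(Z(T))-U(z)\big)\le C_1-\theta T,\qquad T>0.\label{dr}
\end{gather}
\end{lemma}
\begin{proof}
Let $V(z)=\E_ze^{\theta\tau_a}$ and $v=\log V\ge0$. For bounded stopping times $\sigma\le\sigma'\le\tau_a$, the strong Markov property and Jensen's inequality give
\begin{equation}\label{jen}
v(Z(\sigma))\ge\E\big[\theta(\sigma'-\sigma)+v(Z(\sigma'))\mid\mathcal F_\sigma\big].
\end{equation}
The set $S'=\{z\in S:|z|>a+1\}$ is convex. For $z\in S'$, let $U(z)$ be the least median of $v$ on $Q_z$ with respect to Lebesgue measure. Put $U=0$ on $S\setminus S'$. By Fubini's theorem, $U$ is Borel.

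The set $\{v\ge U(z)\}\cap Q_z$ contains a closed set of volume at least $1/4$. Lemma \ref{supp}(ii) with $\ell=3d+1$ therefore gives $V(y)\ge ce^{U(z)}$, that is,
\begin{equation}\label{med}
U(z)\le v(y)+C,\qquad y,z\in S',\ |y-z|\le3d+1.
\end{equation}
If $z,z'\in S'$ and $|z-z'|\le1$, choose $y\in Q_{z'}$ with $v(y)\le U(z')$. Then \eqref{med} gives $U(z)\le U(z')+C$. Chaining along segments proves \eqref{lip} on $S'$. In particular, $U$ is bounded on bounded sets, so \eqref{lip} extends to $S$ with a larger $C_0$.

Next consider $H=\{y\in S':v(y)\le U(y)+C_0(1+3d)\}$. By \eqref{lip}, it contains $\{v\le U(z)\}\cap Q_z$, and so occupies at least half of $Q_z$ for each $z\in S'$. Choose a closed $F\subset H$ such that $H\setminus F$ has volume less than $1/4$. Let $\zeta$ be the hitting time of $F\cup(S\setminus S')$. Repeated use of Lemma \ref{supp}(ii) gives $\sup_z\E_z\zeta\le t_0/c$.

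For $|z|>a+2$, put $\sigma'=T\wedge\tau_{a+2}$ and $\sigma=\zeta\wedge\sigma'$. We have $U\le v+C$ at $Z(\sigma')$ by \eqref{med}. On $\{\zeta<\sigma'\}$, we have $v\le U+C$ at $Z(\sigma)$. Hence \eqref{jen} gives
\[
\E[U(Z(\sigma'))+\theta(\sigma'-\sigma)\mid\mathcal F_\sigma]\le U(Z(\sigma))+C,
\]
which is trivially true on $\{\zeta\ge\sigma'\}$ as well. By \eqref{zb}, $\E_z|Z(\sigma)-z|\le C(\E_z\zeta+(\E_z\zeta)^{1/2})$. Thus, with $C_1$ independent of $z$ and $T$,
\begin{equation}\label{stop}
\E_zU(Z(\sigma'))+\theta\E_z\sigma'\le U(z)+C_1.
\end{equation}
As $|z|\to\infty$, \eqref{zb} and \eqref{lip} show that $\Pb_z(\sigma'<T)\to0$ and $\E_z|U(Z(T))-U(Z(\sigma'))|\to0$. This proves \eqref{dr}. Finally, \eqref{stop} gives $\liminf_{|z|\to\infty}U(z)\ge\theta T-C_1$ for every $T$.
\end{proof}

The converse is elementary.

\begin{lemma}\label{conv}
Let $U$ be Borel and bounded below, and satisfy \eqref{lip}. Suppose that $\E_zU(Z(T))\le U(z)-\eta$ for $|z|>a$, where $T,\eta>0$. Then $Z$ is exponentially recurrent. The same conclusion holds if instead $U(Z(t))+\eta t$ is a local supermartingale up to $\tau_a$ from every starting point.
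\end{lemma}
\begin{proof}
Let $\Delta=U(Z(T))-U(z)$. By \eqref{zb}, $\sup_z\E_ze^{|\Delta|}<\infty$. Since $e^{\kappa\Delta}\le1+\kappa\Delta+\kappa^2e^{|\Delta|}$ for $0<\kappa\le1$, a small $\kappa$ gives $\E_ze^{\kappa\Delta}\le1-\kappa\eta/2$ for $|z|>a$. Iteration yields
\[
\Pb_z(\tau_a>kT)\le e^{\kappa(U(z)-\inf U)}(1-\kappa\eta/2)^k.
\]
In the second case, \eqref{zb} gives $\E_zU(Z(1))\le U(z)-\eta/2$ for all large $|z|$.
\end{proof}

\begin{lemma}\label{one}
$Z$ has at most one stationary distribution.
\end{lemma}
\begin{proof}
Otherwise there are ergodic $\nu_1,\nu_2$ and a bounded $f$ with $\nu_1f\ne\nu_2f$. Let $p(z)$ be the $\Pb_z$-probability that the time average of $f(Z)$ tends to $\nu_1f$. There are $z_1,z_2$ with $p(z_1)=1$ and $p(z_2)=0$. By the strong Markov property, $Z$ cannot hit a closed subset of $\{p\le1/2\}$ from $z_1$, nor a closed subset of $\{p\ge1/2\}$ from $z_2$. One of these sets occupies at least half of $Q_0$, which contradicts Lemma \ref{supp}(ii).
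\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\noindent{\bf(1st Step)} We transfer the drift inequality. Take $U$ from Lemma \ref{key}, and fix $T$ with $\theta T\ge C_0+C_1+3$. Constants may now depend on $T$. There is $a_0>0$ such that $\E_zU(Z(T))\le U(z)-C_0-2$ whenever $U(z)\ge a_0$.

For a network state $x$, write $u=U(\wh L(0))$, $\Delta=U(\wh L(T))-u$ and $\beta(x)=\E_xB_T$. Apply Lemma \ref{unif} with $\eta=1/C_0$, and let $n\ge n_0$. If $u\ge a_0$ and $\beta(x)\le\delta$, then \eqref{lip} gives $\E_x\Delta\le-1$. In all cases, \eqref{lb} gives $|\Delta|\le C(1+M_T^*+B_T)$. Hence
\[
\E_x\Delta\le-1+C\beta(x)\qquad\text{if }u\ge a_0.
\]
For $a\ge a_0$, define $\psi$ by $\psi(0)=0$ and $\psi'(u)=1\wedge(u/a-1)^+$. Then
\[
\psi(u+\Delta)-\psi(u)-\psi'(u)\Delta\le|\Delta|\wedge\frac{\Delta^2}a\le C\Big(\frac{(1+M_T^*)^2}a+B_T\Big).
\]
The last inequality follows by separating the cases $B_T\le1+M_T^*$ and $B_T>1+M_T^*$. With $\Psi=\psi\circ U$, we obtain
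\begin{equation}\label{fos}
\E_x[\Psi(\wh L(T))-\Psi(\wh L(0))]\le-1(u\ge2a)+C\big(a^{-1}+\beta(x)\big)
\end{equation}
for every $x$, where $C$ does not depend on $a$.

\medskip\noindent{\bf(2nd Step)} We prove (ii). If nonnegative variables $F_0,F_1$ have the same law and $(F_1-F_0)^+$ is integrable, then $F_1-F_0$ is integrable with mean zero. To see this, apply monotone convergence to the positive and negative parts of $F_1\wedge k-F_0\wedge k$.

In stationarity, this fact applies to $g_j$ in \eqref{res}. Together with (M), it gives $\E B_t\to0$ for each fixed $t$. It also applies to $\Psi$, so \eqref{fos} gives
\[
\limsup_{n\to\infty}\nu^{(n)}(U\ge2a)\le C/a.
\]
The set $\{U<2a\}$ is bounded. Hence $\{\nu^{(n)}\}$ is tight.

Let $\Pi_t$ be the semigroup of $Z$, and let $f$ be bounded and Lipschitz. Since $\E B_t\to0$, stationarity, Markov's inequality and Lemma \ref{unif} give $\nu^{(n)}f-\nu^{(n)}\Pi_tf\to0$. By the Feller property, every limit point of $\nu^{(n)}$ is stationary for $Z$. Lemma \ref{one} identifies it.

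\medskip\noindent{\bf(3rd Step)} We prove (i). Start $X^{(n)}$ at a state $x$ with all residuals equal to $1$, and let $\rho_t=t^{-1}\int_0^t\Pb_x(X(s)\in\cdot)ds$. If $F\ge0$ and $\E_xF(X(s))$ is locally bounded in $s$, then
\[
\E_{\rho_t}[F(X(nT))-F(X(0))]\ge-\frac1t\int_0^{nT}\E_xF(X(s))ds\to0,\qquad t\to\infty.
\]
This replaces stationarity in the two applications above. Under (U), we obtain $\limsup_t\rho_t(u\ge2a)\le1/2$ for some $a$ and all large $n$. Fix such an $n$.

The residuals are tight in $(0,\infty)$ under $\rho_t$, $t\ge1$. Indeed, after a reset to $T_j(k)$, clock $j$ is active with residual outside $[\delta,1/\delta]$ for a time at most $C(\delta+(T_j(k)-1/\delta)^+)$. The length of an idle period is independent of the service time drawn at its start. So idle periods contribute at most $\Pb(T_j\notin[\delta,1/\delta])$ to the time average. Thus $\liminf_t\rho_t(K)>0$ for some compact $K$.

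The resolvent kernel $\int_0^\infty e^{-s}\Pb_x(X(s)\in\cdot)ds$ is Feller. To see this, fix all $T_j(k),\xi_j(k)$ and perturb the initial residuals slightly. An active clock stays active until it expires, and speeds are bounded above and away from zero. A group of simultaneous expiries is therefore replaced by the same expiries within a short interval. After it, the queue lengths agree and the residuals are close. By induction, $X(s)$ is continuous in the initial state at each $s$ which is not an expiry time.

By Lemma \ref{vague}, the resolvent has an invariant probability measure, and such a measure is stationary for $X^{(n)}$. This proves (i). Applying (i) and the 2nd Step to the nominal speeds shows that $\nu$ exists. \qed

\subsection{Proof of Theorem \ref{t2}}

We apply convex duality to the balance equations. Let $D_jU(q)=\E U(q+\xi_j)-U(q)$. The nominal chain has generator $\mathcal LU=\sum_{j\text{ active}}\bar r_j^{(n)}D_jU$.

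Fix an integer $k\ge1$, and put
\[
a_n=\lceil k\sqrt n\rceil,\qquad\Lambda=\{q\in\Z_+^d:a_n\le|q|\le n\},\qquad\Lambda^\circ=\{q\in\Z_+^d:a_n<|q|<n\}.
\]
For $q\in\Lambda$, call $(q,j)$ \emph{allowed} if $j$ is an arrival clock and $|q|<n$, or if $j$ is an active service clock and $|q|>a_n$. Allowed jumps stay in $\Lambda$.

Consider a probability measure $m$ on $\Lambda^\circ$ and weights $w_j(q)\ge0$ on allowed pairs with $\sqrt n\sum_{q,j}w_j(q)\le1/k$. Call $(m,w)$ a \emph{balanced flow} if
\begin{equation}\label{flow}
\sum_qm(q)\mathcal LU(q)+\sum_{q,j}w_j(q)D_jU(q)=0\qquad\text{for all }U:\Lambda\to\R.
\end{equation}

\noindent{\bf(1st Step)} For each $k$, a balanced flow exists for all large $n$.

Suppose that none exists for infinitely many $n$. As $(m,w)$ varies, the linear functionals in \eqref{flow} form a compact convex set which does not contain zero. By separation, some $U_n$ satisfies
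\[
\max_{\Lambda^\circ}\mathcal LU_n+\frac1{k\sqrt n}\max_{\text{allowed}}(D_jU_n)^+<0.
\]
After multiplying $U_n$ by a positive constant, we have
\begin{equation}\label{dual}
\mathcal LU_n\le-\frac1{kn}\ \text{ on }\Lambda^\circ,\qquad D_jU_n\le n^{-1/2}\ \text{ on allowed pairs}.
\end{equation}
Take $q$ with $a_n\le|q|<n$, and put $g_i=\sqrt n(U_n(q+e_i)-U_n(q))$ and $s=(I-P)g$. Arrivals at $q$ give $g_i\le1$ for $i\in\mathcal E$. Service at station $i$ in state $q+e_i$ gives $s_i\ge-1$. Let $\lambda,\mu$ be the vectors of leading speeds at the origin. Since $\lambda=G\mu$, we have $\mu\cdot s=\lambda\cdot g\le|\lambda|$. As $\mu>0$, the vector $s$ is bounded, and so is $g$.

Any $q,q'\in\Lambda$ are joined within $\Lambda$ by $|q-q'|$ unit steps. Hence $U_n(\sqrt n\,\cdot)$ extends to a function on $S$ whose Lipschitz constant is independent of $n$. After subtracting constants, a subsequence converges locally uniformly to a Lipschitz function $U$.

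Apply Dynkin's formula and \eqref{dual} to the nominal chain, up to time $n$ or its exit from $\Lambda^\circ$. Let $n\to\infty$, using Lemma \ref{proc} and the uniform integrability given by \eqref{lb} and \eqref{res}. For $|z|>k+1$, we get
\[
\E_zU(Z(1))-U(z)\le-\frac1k+C\,\E_z\Big[\Big(1+\sup_{t\le1}|Z(t)-z|\Big)1(\tau_{k+1}\le1)\Big].
\]
By \eqref{zb}, the right side is at most $-1/(2k)$ for $|z|>a$, if $a$ is large. Increase $a$ so that $\E_z\tau_a<\infty$ for all $z$.

The sequence $U(Z(l\wedge\lceil\tau_a\rceil))$, $l\ge0$, is a supermartingale whose absolute increments have bounded conditional means. Optional stopping and \eqref{zb} give $U(z)\ge\E_zU(Z(\lceil\tau_a\rceil))\ge-C$. Thus $U$ is bounded below. By Lemma \ref{conv}, $Z$ is exponentially recurrent, a contradiction.

\medskip\noindent{\bf(2nd Step)} Choose $k=k(n)\to\infty$ so slowly that a balanced flow $(m,w)$ exists for each large $n$. Extend $m$ and $w$ by zero.

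Define reference speeds $r_j^0$ as follows. They are nominal for $|q|<a_n$. Elsewhere the arrival and service speeds are $\lambda/2$ and $\mu$. This is a stable Jackson network modified at finitely many states. It is irreducible because $G^{-1}\lambda=\mu>0$, and it has a strictly positive stationary distribution $m^0$. Put
\[
m'=m+\sum_jw_j+n^{-1}m^0,\qquad r_j^{(n)}=\frac{m\,\bar r_j^{(n)}+w_j+n^{-1}m^0r_j^0}{m'}.
\]
These speeds are positive and uniformly bounded. They equal $r_j^0$ outside the finite set $\Lambda$. Hence (2.b) and (2.d) hold.

By \eqref{flow}, $m'$ solves the balance equations for these speeds. The chain is therefore positive recurrent, and its stationary distribution is $m'$ divided by its mass, which is at least $1$. Moreover,
\[
m'\,|r_j^{(n)}-\bar r_j^{(n)}|\le C\Big(\sum_lw_l+n^{-1}m^0\Big).
\]
So the stationary mean of $\eps^{(n)}$ is at most $C(1/k(n)+n^{-1/2})$, which proves (M). Finally, $\nu^{(n)}(|x|<k(n))\le1/n$. \qed

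\subsection{Proof of Corollary \ref{cor}}

We use the second form of Lemma \ref{conv}.

(i) Let $u=G^{-1}(1,\ldots,1)^\top$, so that $u_i\ge1$. Put $y_i=(G^{-1}x)_i/u_i$ and $y^*=\max_iy_i$. Then $y^*\to\infty$ as $|x|\to\infty$ in $S$. Since $(P^\top u)_i=u_i-1$,
\begin{equation}\label{mx}
x_i\ge y^*-u_i(y^*-y_i).
\end{equation}
Let $U$ be the convolution, in $y$, of $\max_iy_i$ with a smooth probability density scaled to have support in $[-k,k]^d$. Its first derivatives in $y$ are nonnegative and sum to $1$. The $i$-th vanishes if $y^*-y_i>2k$. Its second derivatives are $O(1/k)$.

For large $|x|$, \eqref{mx} shows that $\partial U/\partial y_i\ne0$ only if $x_i>\ell$. The regulator $Y_i$ acts only on $y_i$, so it does not contribute to $U(Z)$ there. The drift of $U(Z)$ is at most $-\delta/\max_iu_i+O(1/k)$, which is negative for large $k$.

(ii) Choose a vector $c>0$ with $c\cdot b^\infty<0$, and a small $\delta\in(0,-c\cdot b^\infty)$. For each $i$, use the notation of \eqref{h} and solve
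\[
\tfrac12A_{ii}\phi'+b_i\phi+c\cdot b=-\delta,\qquad\phi(0)=-c\cdot Ge_i=-c_i+p_{ik}c_k.
\]
Then $(A_{ii}h_i\phi)'=-2h_i(\delta+c\cdot b)$. If $b_i^\infty\ge0$, then $\int h_i=\infty$, so $A_{ii}h_i\phi\to\infty$. If $b_i^\infty<0$, then $2\int b_ih_i=-1$, so
\[
\lim_{u\to\infty}(A_{ii}h_i\phi)(u)=-2\int_0^\infty h_i\,\big(\delta+c_k(b_k+p_{ik}b_i)\big)du>0
\]
for small $\delta$. In both cases $\phi(u_i)>0$ for some $u_i$ beyond all thresholds.

Put $\chi_i(u)=\int_0^{u\wedge u_i}\phi(s)ds$ and $U(x)=c\cdot x+\chi_1(x_1)+\chi_2(x_2)$. This function is Lipschitz and bounded below. For large $|x|$, some $x_k$ exceeds $u_k$. There the drift of $U(Z)$ is at most $-\delta$ and the reflection term is zero. The kink of $\chi_i$ is concave, so its term in the It\^o--Tanaka formula is nonpositive. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $Z^{\alpha,\gamma}$ be the limit for constant parameters $\alpha_n=\alpha$ and $\gamma_n=\gamma$. Its reflection directions are $(1,-1)$ on $x_1=0$ and $(0,1)$ on $x_2=0$. Its generator is
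\[
\mathcal A=\partial_{11}+\partial_{22}-\partial_{12}+\big(\gamma-4\cdot1(x_2\le1)\big)\partial_1-\big(\alpha+4\cdot1(x_1\le1)\big)\partial_2.
\]
Lemma \ref{uniq}(i) gives (2.e). If $\alpha_n,\gamma_n\to0$, then (U) holds with $Z=Z^{0,0}$.

\medskip\noindent{\bf(1st Step)} $Z^{0,0}$ is positive recurrent. Let $\varphi(u)=(1+u^2)/2$ for $u\le1$ and $\varphi(u)=u$ for $u\ge1$. Put
\[
f(x)=\varphi(x_1)\varphi(x_2)+(x_1^2+x_2^2)/8.
\]
Both derivatives of $f$ are nonnegative, and $\partial_if=0$ on $x_i=0$. So the reflection terms are nonpositive. If $x_1,x_2>1$, then $\mathcal Af=-1/2$. If $x_1\le1<x_2$, then
\[
\mathcal Af=x_2-x_1+\tfrac12-4\big(\varphi(x_1)+x_2/4\big)\le-\tfrac32,
\]
and the case $x_2\le1<x_1$ is symmetric. Hence $\mathcal Af\le-1/2+C1_{[0,1]^2}$.

It follows that $\E_z\tau_2\le2f(z)$, and that the mean long-run fraction of time in $[0,1]^2$ is positive. By Lemma \ref{vague}, the time-one kernel has an invariant law. Averaging it over a unit time interval gives a stationary distribution, which is unique by Lemma \ref{one}.

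\medskip\noindent{\bf(2nd Step)} Fix $\alpha>0$ and let $\gamma^*=4(1-e^{-\alpha})$. By Corollary \ref{cor}(ii), with $h_2(u)=e^{-\alpha u}/2$, the process $Z^{\alpha,\gamma}$ is exponentially recurrent for $0<\gamma<\gamma^*$. We show that the time-one kernel of $Z^{\alpha,\gamma^*}$ has no invariant probability measure.

Let $\chi$ solve $\chi''-\alpha\chi'=4\cdot1(u\le1)-\gamma^*$ with $\chi(0)=\chi'(0)=0$. Then $\chi'\ge0$, and $\chi'=\gamma^*/\alpha$ on $[1,\infty)$. The Lipschitz function $F(x)=x_1+\chi(x_2)\ge0$ satisfies $\mathcal AF=0$ on $\{x_1>1\}$. With $\kappa=\alpha/2$, define
\[
W(x)=e^{-\eta F(x)}\big(\cosh(\kappa x_2)-K\big),\qquad0<\eta\le1,\ K>0.
\]
On $\{x_1>1\}$ we have $\mathcal A\cosh(\kappa x_2)\le\kappa^2(2-\cosh(\kappa x_2))$. Also $\frac12\nabla F\cdot A\nabla F=1-\chi'+(\chi')^2\ge3/4$. Therefore, with $C$ independent of $\eta$ and $K$,
\[
e^{\eta F}\mathcal AW\le2\kappa^2-(\kappa^2-C\eta)\cosh(\kappa x_2)-\tfrac34\eta^2K.
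\]
Choose $\eta$ so that $C\eta\le\kappa^2$ and $\eta\sup\chi'<\kappa$. Then choose $K$ so that $\mathcal AW\le0$.

Put $H=F-W$, and let $\sigma$ be the hitting time of $D=\{x_1\le1\}$. Since $\partial_2H=0$ on $x_2=0$, the process $H(Z)$ is a local submartingale up to $\sigma$. We have $H\le F+K$. By the choice of $\eta$, $H$ is bounded above on $\{x_1=1\}$.

If $z_1>1$ and $\E_z\sigma<\infty$, then $\sup_{t\le\sigma}F(Z(t))$ is integrable by \eqref{zb}. Fatou's lemma then gives $H(z)\le\sup_{x_1=1}H(x)$. But $H(z)\to\infty$ as $z_1\to\infty$ with $z_2$ bounded. So $\E_z\sigma=\infty$ on a nonempty open set $O\subset\{x_1>1\}$.

By Lemma \ref{supp}(i), both $D$ and $O$ have positive probability at time $1$ from every state. Hence the time-one chain has infinite mean return time to $D$ from each point of $D$, and any invariant probability measure charges $D$. This contradicts Kac's formula, by which the integral of that mean over $D$ is at most $1$.

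\medskip\noindent{\bf(3rd Step)} Let $\nu_{\alpha,\gamma}$ be the stationary distribution for $0<\gamma<\gamma^*$. By Girsanov's theorem, the time-one kernels converge in total variation as $\gamma\uparrow\gamma^*$, uniformly in the starting point. By Lemma \ref{vague} and the 2nd Step, the $\nu_{\alpha,\gamma}$-mass of every compact set tends to zero.

For each $k$, take $\alpha=1/k$ and $0<\gamma<\gamma^*\le4/k$ with $\nu_{\alpha,\gamma}(|x|\le k)<1/k$. Apply Theorem \ref{t1} with these parameters held fixed. For all $n\ge n_k$, the irreducible chain $L^{(n)}$ is positive recurrent and $\nu^{(n)}(|x|\le k)<1/k$. Take $n_k$ strictly increasing, and use the $k$-th pair of parameters for $n_k\le n<n_{k+1}$. \qed

\section{Concluding remarks}

Theorem \ref{t1} reduces tightness for a sequence of networks to one hitting time estimate for one diffusion. Lemmas \ref{key} and \ref{conv} show that this estimate is equivalent to the existence of a Lyapunov function satisfying \eqref{lip}. The linear bound in \eqref{lip} is the reason why second moments of the primitives suffice, although the assumption on the limit is exponential.

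Necessity is proved only for exponential primitives and for the class defined by (2.d) and (M). Under the stronger condition (U), Theorem \ref{t3} shows that exponential recurrence cannot be replaced by positive recurrence. We do not claim that it is necessary there for each individual limit. For general discontinuous covariances, uniqueness in law is an assumption of this paper.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{proc} and \ref{unif}}

Let $x_n$ be initial states with $\E_{x_n}B_T\to0$, and put $z_n=\wh L^{(n)}(0)$. Pass to a subsequence which defines a shifted equation, with coefficients $b^*,A^*$. We claim that $\wh L^{(n)}-z_n$ is tight on $[0,T]$, and that every limit solves this equation.

By \eqref{clock} and the law of large numbers, $N_j(n\,\cdot)/n$ is uniformly within $o(1)$, in probability, of a function with bounded Lipschitz constant. Donsker's theorem for each clock shows that $\wh M$ is tight with continuous limits.

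The variables $(M_T^*)^2$ are uniformly integrable. Indeed, split each jump into a centered bounded part and a centered part of small variance. The first martingale is bounded in $L^4$ by Burkholder's inequality and $\E N_j(nT)^2=O(n^2)$. The second is uniformly small in $L^2$.

By \eqref{dec} and the oscillation bound for the Skorokhod map, $(\wh L-z_n,\wh M,\wh Y)$ is tight with continuous limits, jointly with the drift integral and the processes $N_j(n\,\cdot)/n$. Take an almost surely convergent representation of a subsequence, with limit $(Z^*,M,Y)$. The constraints on $Z^*$ and $Y$ pass to the limit. By uniform integrability, $M$ is a martingale in the joint filtration, and
\[
\langle M\rangle=\sum_j\Gamma_j\lim_nN_j(n\,\cdot)/n.
\]

Let $y_n(s)$ attain the infimum in \eqref{err} for $q=L(ns)$ within $1/n$. Since $B_T\to0$ and $n^{-1/2}\wh Y\to0$, uniformly in $t\le T$ and in probability,
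\[
\frac{N_j(nt)}n-\int_0^tr_j(y_n(s))ds\to0,\qquad\int_0^t\big(b^{(n)}(L(ns))-b(y_n(s))\big)ds\to0.
\]
In particular, $d\langle M\rangle/dt$ is uniformly positive definite. Apply the occupation formula to affine functions of $Z^*$. It shows that $Z^*$ spends zero time on each hyperplane of the shifted equation. Moreover, $y_n-z_n\to Z^*$ in measure, and off these hyperplanes the translated coefficients converge locally uniformly. The limiting drift and covariance are therefore $b^*(Z^*)$ and $A^*(Z^*)$, which proves the claim. The same argument applies to $Z-z_n$, for any solutions of \eqref{sde} started at $z_n$.

For Lemma \ref{proc}, choose $a_n\to\infty$ with $\sup_{|q|\le a_n\sqrt n}\eps^{(n)}(q)\to0$, and replace the speeds outside this set by the nominal ones. For deterministic initial states as in the lemma, \eqref{res} gives $\E B_T\to0$. The claim gives existence of a solution, and (2.e) gives convergence. The modified and original networks agree on $[0,nT]$ with probability tending to one. Random initial states are handled by conditioning. The claim for solutions of \eqref{sde} gives continuity of their laws in $z$. The strong Markov property follows from uniqueness in law by the usual conditioning argument.

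If Lemma \ref{unif} failed, there would be a sequence $x_n$ with $\E_{x_n}B_T\to0$ along which no such coupling exists. By the claim and (2.e), $\wh L^{(n)}(T)-z_n$ and $Z(T)-z_n$ have the same weak limit along a subsequence. They are uniformly integrable by \eqref{lb} and \eqref{zb}. Their $L^1$ Wasserstein distance thus tends to zero, a contradiction. \qed

\subsection{Proof of Lemma \ref{uniq}}

(i) Every shifted covariance has the form $cA_0$. Here $c$ is a scalar function, bounded above and away from zero, and $A_0$ is bounded, Lipschitz and uniformly positive definite. The time change $\int_0^tc(Z)ds$ removes $c$, and Girsanov's theorem removes the bounded drift. Both operations are invertible. The Skorokhod map remains Lipschitz when only some coordinates are constrained, because principal submatrices of $P$ have spectral radius less than one. Since $A_0^{1/2}$ is Lipschitz, Gronwall's inequality gives pathwise uniqueness for the reduced equation, and hence uniqueness in law.

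(ii) Let $z_n$ define a shifted equation. Affine maps have closed ranges. So there are $z_n'\in S$ with $z_n'-z_n\to0$ at which each $f_k$ and each coordinate with a finite limit takes exactly that limit. The shifted equation agrees with \eqref{sde}, translated by $z_n'$, on balls whose radii tend to infinity.

The claim in Appendix A.1, used only for bounded sequences, shows that \eqref{sde} has solutions whose laws are continuous in the starting point. A solution of the shifted equation, stopped on leaving one of these balls, can therefore be translated and continued as a solution of \eqref{sde}. Its stopped law is thus unique. Letting the radius tend to infinity completes the proof. \qed

\end{document}
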